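\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{la}[thm]{Lemma}
\DeclareMathOperator{\cl}{cl}

\title[Information Rates Induced by a Matroid]{The Information Rates Induced by a Matroid Can Depend Almost Arbitrarily on the Dealer and Can Be Polynomially Small}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Each element of a matroid, taken as the dealer, induces an access structure. If the matroid is connected, then either all of these structures have ideal secret sharing schemes or none does. We show that their information rates can nevertheless be unrelated: any finite list of numbers in $[0,1]$ is realized, to within any $\varepsilon>0$, by dealers of a single connected matroid. For infinitely many $n$, such a matroid on $n$ elements can have one dealer of rate at least $1-\varepsilon$ and another of rate at most $2^{-\delta\sqrt{\log n}}$, where $\delta>0$ depends on $\varepsilon$. A second family of connected matroids has dealers of rate at most $7n^{-1/309}$. The upper bounds apply to all perfect schemes, linear or not.
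\end{abstract}

\maketitle

\section{Introduction}

A dealer wants to distribute a secret among a set of participants so that certain {\it qualified} sets can recover it, while all other sets learn nothing about it. The qualified sets form an {\it access structure}. The {\it information rate} of the structure measures how large the secret can be in comparison with the largest share. It is at most one, and a scheme of rate one is called {\it ideal}.

Brickell and Davenport \cite{BD} showed that a structure with an ideal scheme is induced by a matroid, one element of which serves as the dealer. Mart\'i-Farr\'e and Padr\'o \cite{MFP} extended this to every structure of rate greater than $2/3$. In the other direction, Shannon's inequalities give no bound below one for a structure induced by a matroid. Beimel, Livne, and Padr\'o \cite{BLP} obtained such bounds for the two structures induced by the Vamos matroid from a non-Shannon inequality. Metcalf-Burton \cite{MB} lowered them to $19/21$ for one dealer and $17/19$ for the other, and pointed to the general problem of finding the rates induced by a matroid.

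Linear programming has since improved these numbers and covered other small matroids \cite{FKMP,GR,BBFP,BF}. As Bamiloshin and Farr\`as note \cite[Section 7]{BF}, all of the resulting upper bounds are constants greater than $1/2$. Stronger bounds are known for linear schemes with short secrets \cite{Farras}.

The two bounds in \cite{MB} raise the question of how much the rate depends on the dealer. There is reason to expect little dependence, since by \cite{BD} an ideal scheme for one dealer of a connected matroid is an ideal scheme for all the others. Here we show that the rates at finitely many dealers of a connected matroid can be prescribed independently, up to an arbitrarily small error (theorem \ref{any}). With $n$ elements, one dealer can have rate at least $1-\varepsilon$ while another has rate at most $2^{-\delta(\varepsilon)\sqrt{\log n}}$ (theorem \ref{two}). By a separate construction we show that a rate induced by a matroid can be as small as $7n^{-1/309}$ (theorem \ref{poly}). Both estimates are proved for infinitely many $n$.

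\section{Secret Sharing Schemes}

All random variables take finitely many values. We identify a set of participants with the tuple of its shares, and we write $XY$ for $X\cup Y$ and $X-x$ for $X\setminus\{x\}$. An access structure $\Gamma$ on a finite set $P$ is a family of subsets that is closed under supersets and contains $P$ but not $\emptyset$. A {\it (perfect) secret sharing scheme} for $\Gamma$ consists of a secret $S$ with $H(S)>0$ and a share for each participant, such that $H(S|X)=0$ for $X\in\Gamma$ and $H(S|X)=H(S)$ for $X\notin\Gamma$. In particular,
\begin{equation}\label{jump}
I(S;Y|X)=H(S)\quad\text{if $X\notin\Gamma$ and $XY\in\Gamma$.}
\end{equation}
The rate of the scheme is $H(S)/\max_{x\in P}H(x)$, which is at most one by \eqref{jump}. The information rate $\rho(\Gamma)$ is the supremum of the rates of all schemes for $\Gamma$, and it is always positive. When proving upper bounds we {\it normalize} the unit of entropy so that $\max_x H(x)=1$. The rate of the scheme is then $H(S)$.

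Our only tool for building schemes is a case of the decomposition method of \cite{Stinson,DKST}.

\begin{la}\label{decomp}
Let $m\geq3$, and let $\Gamma,\Gamma_1,\dots,\Gamma_m$ be access structures on $P$ in which no single participant is qualified. Suppose that on each subset of $P$, all but at most one of the $\Gamma_\alpha$ agree with $\Gamma$. Then
$$\rho(\Gamma)\geq\min_\alpha\rho(\Gamma_\alpha)-2/m.$$
\end{la}
\begin{proof}
Let $0<\tau<\min_\alpha\rho(\Gamma_\alpha)$. For each $\alpha$ fix a scheme for $\Gamma_\alpha$ of rate at least $\tau$, with secret $S_\alpha$. Take a large prime $p$ and a uniformly random polynomial $\pi$ of degree at most $m-2$ over $\mathbb F_p$. The new secret consists of the $m-2$ nonconstant coefficients of $\pi$. Encode $\pi(\alpha)$ injectively as a string of $\lceil\log p/H(S_\alpha)\rceil$ possible values of $S_\alpha$, and share each entry by the $\alpha$th scheme with fresh randomness.

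A set in $\Gamma$ recovers at least $m-1$ values of $\pi$, and hence $\pi$. For a set outside $\Gamma$, the distribution of the shares given $\pi$ depends on at most one value $\pi(\alpha)$, and this value is independent of the secret. In each of the original schemes the distribution of a single share does not depend on the secret, so each new share has entropy at most $m(\log p+O(1))/\tau$. Letting $p$ grow gives $\rho(\Gamma)\geq(m-2)\tau/m\geq\tau-2/m$.
\end{proof}

\section{Matroids and Secret Sharing Schemes}

We write $r$ for the rank function of a matroid, $\cl$ for its closure, and $\nu(X)=|X|-r(X)$ for its {\it nullity}. An element $d$ of a matroid $M$ that is neither a loop nor a coloop induces an access structure on the other elements, in which $X$ is qualified when $d\in\cl(X)$. We denote its information rate by $\rho(M,d)$. We use the following standard facts; see \cite{Oxley} for the matroid theory.

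\begin{itemize}
\item Representability over $\mathbb Q$ is preserved by duality, direct sums, 2-sums, and free extensions. A matroid representable over $\mathbb Q$ is representable over a finite field, so all its dealers have rate one \cite{BD}.

\item Suppose a set of vectors is divided into blocks, and each block is a generic basis of a prescribed subspace. By Rado's theorem,
\begin{equation}\label{rado}
r(X)=\min_Y\,\bigl(r(Y)+|X\setminus Y|\bigr),
\end{equation}
where $Y$ ranges over the unions of blocks.

\item The {\it free coextension} $N^+$ of a matroid $N$ is the dual of the free extension of the dual. It has one new element, always called $f$. For a set $X$ of old elements, $X$ has rank $\min(|X|,r(X)+1)$ in $N^+$, and $Xf$ has rank $r(X)+1$. If $N$ has no coloops then $N^+$ is connected.
\end{itemize}

The rank formula for $N^+$ gives the following lemma at once.

\begin{la}\label{coext}
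Let $X$ be a set of elements of $N$, and let $d\notin X$ be another element of $N$. In $N^+$,
\begin{enumerate}[(i)]
\item $X$ is qualified for the dealer $f$ if and only if $X$ is dependent in $N$;
\item $Xf$ is qualified for the dealer $d$ if and only if $d\in\cl_N(X)$;
\item $X$ is qualified for the dealer $d$ if and only if $d\in\cl_N(X)$ and $X$ is dependent in $N$.
\end{enumerate}
\end{la}

\section{A Long Version of the Vamos Matroid}

Fix $m\geq3$, and put
$$b=4m+12,\qquad c=\frac1{b^2+1}.$$
We need a matroid that violates an information inequality, but that becomes representable when any one of $m$ circuits is turned into a basis. Ours is modeled on the Kinser matroids \cite{Kinser,MNW}, which behave in this way with respect to linear rank inequalities.

Let $E$ be a set of $b$ elements, divided into blocks $A$ and $B$ of size 3, a block $C$ of size 2, and blocks $D_0,\dots,D_m$ of size 4. Subscripts are read modulo $m+1$.

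\begin{la}\label{K}
There is a matroid $K$ of rank 6 on $E$ with the following properties.
\begin{enumerate}[(i)]
\item Each block is independent. The sets $AC$ and $BC$ have rank 4. The sets $AB$, $AD_0$, $AD_1$, $AD_0D_1$, all $D_iD_{i+1}$, and $CD_1,\dots,CD_m$ have rank 5. All other unions of two or more blocks, including $CD_0$, have rank 6.
\item For $1\leq\alpha\leq m$, raising the rank of the one set $CD_\alpha$ to 6 gives a matroid $K_\alpha$ that is representable over $\mathbb Q$.
\end{enumerate}
\end{la}
\begin{proof}
Fix $\alpha$ with $1\leq\alpha\leq m+1$. For $1\leq i\leq m+1$ define a linear form on $\mathbb Q^6$ by
$$\varphi_i(x)=x_3+ix_4+i^2x_5+i^3x_6+\begin{cases}x_1&\text{if }i\leq\alpha,\\ x_2&\text{if }i>\alpha.\end{cases}$$
Any four of these forms are independent. Assign to $D_i$ the subspace $\ker\varphi_i\cap\ker\varphi_{i+1}$, and to $C$ the span of the unit vectors $e_1,e_2$. Assign to $A$ the span of $e_2$ and two generic vectors of $\ker\varphi_1$, and to $B$ the span of $e_2$ and two generic vectors of $\mathbb Q^6$. Represent each block by a generic basis of its subspace, and call the resulting matroid $K_\alpha$.

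The ranks of $AC$, $BC$, and $AB$ are 4, 4, and 5. The two generic vectors used for $B$ make $ABC$ and every $BD_i$ spanning. The set $D_{i-1}D_i$ spans $\ker\varphi_i$, and two nonconsecutive blocks $D_i$ span $\mathbb Q^6$. Each of $AD_0$, $AD_1$, $AD_0D_1$ spans $\ker\varphi_1$. For $i\neq0,1$, the block $D_i$ together with $\ker\varphi_1$ spans $\mathbb Q^6$, so $AD_i$ does too. Since $C$ lies in no $\ker\varphi_i$, the sets $ACD_0$, $ACD_1$, and $CD_iD_{i+1}$ are spanning. This accounts for all unions of blocks except the sets $CD_i$.

The set $CD_i$ has rank 5 if $\varphi_i$ and $\varphi_{i+1}$ agree on $C$, and rank 6 otherwise. The second case occurs exactly when $\alpha\leq m$ and $i\in\{0,\alpha\}$. The minimum in \eqref{rado} is at most $\min(6,|X|)$, so the term $Y=CD_i$ can matter only for $X=CD_i$. Hence $K_1,\dots,K_{m+1}$ have the same rank on every set other than the $CD_i$. In particular $CD_0$ is a circuit and a hyperplane of $K_{m+1}$. Relaxing it, that is, declaring it to be a basis, gives the matroid $K$.
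\end{proof}

The next proof uses the copy method of \cite{ZY,DFZ} in the form found in \cite{MMRV}.

\begin{la}\label{ineq}
Any random variables $A,B,C,D_0,\dots,D_m$ satisfy
\begin{align*}
I(B;C)\leq{}&2I(B;C|A)+(m+1)I(A;B|C)+I(A;C|D_1)\\
&+\sum_{i=2}^m I(C;D_{i-1}|D_i)+I(A;D_m|D_0)+I(C;D_0).
\end{align*}
\end{la}
\begin{proof}
Let $E$ denote the tuple of all the variables. Take $B'$ conditionally independent of $E$ given $AC$, with $(A,B',C)$ distributed as $(A,B,C)$. Put $\Delta(X)=I(B';E)-I(B';X)$. This function is nonnegative and decreasing on subsets of $E$, and
$$\Delta(\emptyset)\geq I(B;C),\qquad \Delta(A)=I(B;C|A),\qquad \Delta(C)=I(A;B|C).$$
For $X,Y,U\subseteq E$ we have
\begin{align*}
\Delta(U)&=\Delta(UX)+I(B';X|U)\\
&\leq\Delta(X)+I(B';X|UY)+I(X;Y|U)\\
&\leq\Delta(X)+\Delta(Y)+I(X;Y|U).
\end{align*}
Apply this with $(X,Y,U)$ equal to $(A,C,D_1)$, to $(C,D_{i-1},D_i)$ for $2\leq i\leq m$, to $(A,D_m,D_0)$, and to $(C,D_0,\emptyset)$. The sum of these inequalities gives the lemma.
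\end{proof}

In $K$ the left side of this inequality is 1 and every term on the right is 0. As in \cite{BLP,MB}, this forces a loss in any scheme whose qualified sets are the spanning sets of $K$. In order to iterate the loss we need a version in which the secret is an arbitrary random variable.

\begin{la}\label{loss}
Let a random variable be given for each element of $E$, and let $Z,W$ be two more. Put
$$u=\frac1b\sum_{x\in E}I\bigl(x;Z(E-x)\,|\,W\bigr),$$
and let $\eta$ be the maximum of $I(Z;X|W)$ over the nonspanning sets $X$ of $K$. Then some basis $J$ of $K$ satisfies
$$I(Z;J|W)\leq(1-c)u+2\eta.$$
\end{la}
\begin{proof}
We condition all entropies on $W$ and omit it from the notation. Lemma \ref{ineq} remains valid, by averaging over the values of $W$. Let $g(X)=I(Z;X)$ and $\gamma=\min_J g(J)-\eta$, where $J$ ranges over the bases. We must show that $\gamma\leq(1-c)u+\eta$, and we may assume $\gamma>0$. Define
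$$h(X)=H(X)-\sum_{x\in X}H\bigl(x\,|\,Z(E-x)\bigr),\qquad h'(X)=h(X)-g(X).$$
Both functions are submodular. Also $h'$ is increasing, and therefore so is $h$. Finally $\sum_xh(x)=bu$.

If $x\notin\cl(X)$, choose a hyperplane $F\supseteq X$ that avoids $x$. Then
\begin{equation}\label{step}
h(Xx)-h(X)\geq h(Fx)-h(F)\geq g(Fx)-g(F)\geq\gamma.
\end{equation}
Hence
\begin{equation}\label{lower}
h(X)\geq\gamma\, r(X)\quad\text{for all }X.
\end{equation}

Next list $E$ so that the first six elements form a basis, and add the elements one at a time. Each element $x$ raises $h'$ by at most $h(x)$. If $x$ comes after the fifth place, then it forms a basis with a set $X$ of five earlier elements, so it raises $h'$ by at most $h'(Xx)-h'(X)\leq h(x)-\gamma$. Thus $h'(E)\leq bu-(b-5)\gamma$. Setting $\kappa=bu-b\gamma+\eta$, we get $h(F)\leq h'(E)+\eta\leq5\gamma+\kappa$ for every hyperplane $F$. With \eqref{step} this gives
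\begin{equation}\label{upper}
h(X)\leq\gamma\, r(X)+\kappa\quad\text{for all nonspanning }X.
\end{equation}
In particular $\kappa\geq0$.

The terms in lemma \ref{ineq} are unchanged if $H$ is replaced by $h$. On the right there are $2m+5$ terms $I(X;Y|U)$, counted with multiplicity. In each of them $XU$ and $YU$ are nonspanning and $r(XU)+r(YU)=r(XYU)+r(U)$. By \eqref{lower} and \eqref{upper}, each is at most $2\kappa$, while $I(B;C)\geq\gamma-\kappa$. Therefore
$$\gamma\leq(4m+11)\kappa\leq b(bu-b\gamma+\eta),$$
and so $\gamma\leq(b^2u+b\eta)/(b^2+1)\leq(1-c)u+\eta$.
\end{proof}

\section{Trees of Matroids}

A {\it tree} will mean a finite rooted tree in which each internal node, or {\it gate}, is labeled by a matroid on its set of children. The permitted labels are $K$, the matroids $K_1,\dots,K_m$, and the uniform matroids $U_{1,L}$ with $L\geq2$. Given a set $X$ of leaves, call a leaf {\it active} if it is in $X$, and call a gate active if its active children span its label.

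A tree with at least one gate determines a matroid. Extend each label freely by an {\it output} element, and join the extended labels by 2-sums, matching the output of each gate with the element that stands for that gate in its parent. The result is a connected matroid whose elements are the leaves and the output $d$ of the root. We call $d$ the output of the tree. From the description of the circuits of a 2-sum, we get by induction that for a set $X$ of leaves
\begin{itemize}
\item $d\in\cl(X)$ if and only if the root is active, and
\item $X$ is dependent if and only if some gate is {\it overfull}, meaning that its active children are dependent in its label.
\end{itemize}
A {\it forest} is a direct sum of such matroids. A forest $N$ has no loops or coloops. Thus $N^+$ is connected, and by lemma \ref{coext} no single participant is qualified for any of its dealers.

\begin{la}\label{easy}
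Let $N$ be a forest, and let $d$ be the output of one of its trees.
\begin{enumerate}[(i)]
\item $\rho(N^+,f)\geq1-2/m$.
\item If the tree of $d$ has no gate labeled $K$, then $\rho(N^+,d)\geq1-2/m$.
\item Let $v$ be a gate labeled $K$, and let $N_{v,\alpha}$ be the result of relabeling $v$ by $K_\alpha$. Then $\rho(N^+,d)\geq\min_\alpha\rho(N_{v,\alpha}^+,d)-2/m$.
\end{enumerate}
\end{la}
\begin{proof}
Let $N_\alpha$ be the result of replacing every label $K$ by $K_\alpha$. Then $N_\alpha^+$ is representable over $\mathbb Q$. Fix a set $X$ of elements of $N$. We claim that all but at most one of the $N_\alpha$ agree with $N$ on whether $X$ is dependent.

An independent set of $K$ has the same rank in every $K_\alpha$. So if no gate is overfull in $N$, the same nodes are active in every $N_\alpha$, and no gate is overfull there. In all of these forests $X$ is then dependent exactly when it contains the output of a tree whose root is active. Otherwise $X$ is dependent in $N$, and we choose an overfull gate with no overfull gate below it. This gate has the same active children in every $N_\alpha$. It remains overfull in $N_\alpha$ unless those children form the set $CD_\alpha$, which happens for at most one $\alpha$. This proves the claim.

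Part (i) now follows from lemmas \ref{decomp} and \ref{coext}. So does part (ii), since there the condition $d\in\cl(X)$ is unaffected by the relabeling.

For (iii), the active children of $v$ are the same in $N$ and in $N_{v,\alpha}$. Unless they form the set $CD_\alpha$, the two forests have the same active nodes and the same overfull gates. Lemmas \ref{decomp} and \ref{coext} apply again.
\end{proof}

The dealer $f$ therefore pays for $K$ only once, however deep the trees are. We now show that the output of a tree can be made to pay at every level. Fix $t\geq1$ and put
$$L=2b(b^2+1)12^t.$$
Let $T_0$ be a single leaf. Let $T_{j+1}$ have a root labeled $U_{1,L}$, each of whose children is a gate labeled $K$ with $b$ copies of $T_j$ below it. For $0\leq j\leq t$ put
$$\beta_j=1+b\sum_{i=j}^{t-1}6^i\leq b6^t,\qquad\theta_j=(1-c)^j+2^{-t}.$$

\begin{la}\label{amplify}
Let $0\leq j\leq t$. Suppose each leaf of $T_j$ carries a random variable of entropy at most 1, and let $Z,W$ be random variables with $H(Z|W)\leq\beta_j$. Then there are sets of leaves $U$ and $Q$ such that $U$ does not activate the root, $Q$ does, $|Q|=6^j$, and
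$$I(Z;Q|UW)\leq\theta_j.$$
\end{la}
\begin{proof}
For $j=0$, let $U$ be empty and let $Q$ be the leaf. Assume the lemma for some $j<t$, and consider $T_{j+1}$.

{\it Step 1: choosing a child of the root.}
Go through the $L$ children in order. Below the $l$th child, choose a set of leaves $X_l$ that does not activate that child and, subject to this, maximizes $I(Z;X_l|X_1\cdots X_{l-1}W)$. By the chain rule these $L$ maxima sum to at most $H(Z|W)\leq b6^t$. So for some $l$ the maximum is at most $b6^t/L=c2^{-t-1}$. Let $v$ be the $l$th child, and put $W'=X_1\cdots X_{l-1}W$. Then
\begin{equation}\label{quiet}
I(Z;X|W')\leq c2^{-t-1}
\end{equation}
for every set $X$ of leaves below $v$ that does not activate $v$.

{\it Step 2: choosing sets in the subtrees of $v$.}
The best choice in each of the $b$ subtrees depends on the choices in the others, so we treat the subtrees as players in a finite game. A strategy of player $i$ is a pair $(U_i,Q_i)$ of sets of leaves of the $i$th subtree, where $U_i$ does not activate the root of that subtree, $Q_i$ does, and $|Q_i|=6^j$. Write $Q_{-i}$ and $U_{-i}$ for the unions of the sets chosen by the other players. The cost to player $i$ is
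$$u_i=I(Q_i;ZQ_{-i}\,|\,U_1\cdots U_bW').$$
By Nash's theorem \cite{Nash}, the players have independent random strategies such that no player can lower their expected cost by changing strategy alone.

Fix $i$. Let $\omega$ be the random choice of the other players at this equilibrium, taken independent of all the given variables. Put
$$Z_i=\bigl(Z,Q_{-i}(\omega)\bigr),\qquad W_i=\bigl(\omega,U_{-i}(\omega),W'\bigr),$$
where $Q_{-i}(\omega)$ and $U_{-i}(\omega)$ stand for the values of the variables on the chosen leaves. The expected cost of a fixed strategy $(U,Q)$ is $I(Z_i;Q|UW_i)$. Moreover $H(Z_i|W_i)\leq\beta_{j+1}+b6^j=\beta_j$. By the induction hypothesis, some strategy has expected cost at most $\theta_j$. Hence the expected cost of player $i$ at the equilibrium is at most $\theta_j$.

This holds for every $i$, so we can fix strategies $(U_i,Q_i)$ for which $\frac1b\sum_iu_i\leq\theta_j$.

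{\it Step 3: applying the inequality.}
Apply lemma \ref{loss} to the $b$ variables $Q_i$ and to $Z$, conditioning on $W''=U_1\cdots U_bW'$. For $J\subseteq E$ write $Q_J=\bigcup_{i\in J}Q_i$. If $J$ does not span $K$, then $Q_JU_1\cdots U_b$ does not activate $v$. So by \eqref{quiet},
$$I(Z;Q_J|W'')\leq I(Z;Q_JU_1\cdots U_b|W')\leq c2^{-t-1}.$$
Lemma \ref{loss} now provides a basis $J$ with
$$I(Z;Q_J|W'')\leq(1-c)\theta_j+c2^{-t}=\theta_{j+1}.$$
The sets $Q=Q_J$ and $U=X_1\cdots X_{l-1}U_1\cdots U_b$ have the required properties.
\end{proof}

\begin{la}\label{hard}
If $T_t$ is one of the trees of a forest $N$ and $d$ is its output, then $\rho(N^+,d)\leq2(1-c)^t$.
\end{la}
\begin{proof}
Take a normalized scheme, and apply lemma \ref{amplify} with $j=t$, with $Z=S$, and with $W$ the share of $f$. By lemma \ref{coext}, $Uf$ is unqualified and $UQf$ is qualified. So \eqref{jump} gives $H(S)=I(S;Q|Uf)\leq\theta_t\leq2(1-c)^t$.
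\end{proof}

\section{The Rates at Different Dealers}

\begin{thm}\label{two}
For every $\varepsilon>0$ there is $\delta>0$ such that, for infinitely many $n$, some connected matroid $M$ on $n$ elements has elements $f$ and $d$ with
$$\rho(M,f)\geq1-\varepsilon\qquad\text{and}\qquad\rho(M,d)\leq2^{-\delta\sqrt{\log n}}.$$
\end{thm}
\begin{proof}
Fix $m\geq3$ with $2/m\leq\varepsilon$. Let $M=T_t^+$, and let $d$ be the output of $T_t$. Then $n=(bL)^t+2$, so $\log n=O(t^2)$ with a constant depending only on $m$. Apply lemmas \ref{easy}(i) and \ref{hard}, with $t$ large.
\end{proof}

\begin{thm}\label{any}
Let $\rho_1,\dots,\rho_k\in[0,1]$ and $\varepsilon>0$. There is a connected matroid $M$ with distinct elements $d_1,\dots,d_k$ such that $|\rho(M,d_i)-\rho_i|\leq\varepsilon$ for every $i$.
\end{thm}
\begin{proof}
Fix $m\geq3$ with $3/m\leq\varepsilon$. For a tree $T$ with output $d$, define
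$$\rho_*(T)=\inf_N\rho\bigl((T\oplus N)^+,d\bigr),$$
where $N$ ranges over all forests. By lemma \ref{hard} we have $\rho_*(T_t)\leq2/m$ for large $t$. By lemma \ref{easy}(iii), any gate labeled $K$ can be relabeled by some $K_\alpha$ so that $\rho_*$ rises by at most $2/m$. Starting from $T_t$, relabel the gates in this way one at a time. When no label $K$ remains, $\rho_*\geq1-2/m$ by lemma \ref{easy}(ii). Hence for each $i$ some tree $T^i$ in this sequence satisfies $|\rho_*(T^i)-\rho_i|\leq2/m$.

Let $d_i$ be the output of $T^i$, and choose a forest $N^i$ that attains $\rho_*(T^i)$ to within $1/m$. Using disjoint copies, put
$$M=(T^1\oplus N^1\oplus\dots\oplus T^k\oplus N^k)^+.$$
By the definition of $\rho_*$ we have $\rho(M,d_i)\geq\rho_*(T^i)$. On the other hand, by lemma \ref{coext}, discarding shares turns a scheme for the dealer $d_i$ of $M$ into one for the same dealer of $(T^i\oplus N^i)^+$. Therefore $\rho(M,d_i)\leq\rho_*(T^i)+1/m$.
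\end{proof}

\section{A Polynomial Bound}

The trees $T_t$ are large because they need a wide gate at every level. To get a polynomial bound we first amplify the defect of the Vamos matroid, and only then pass to secret sharing.

The Vamos matroid $V$ has rank 4 on eight elements, grouped into pairs $A,B,C,D$. Its only dependent sets of size at most 4 are $AB$, $AC$, $BC$, $BD$, and $CD$. For a set function $g$ put
\begin{align*}
\Lambda(g)={}&3g(AB)+3g(AC)+3g(BC)+g(BD)+g(CD)\\
&-g(A)-2g(B)-2g(C)-g(AD)-4g(ABC)-g(BCD).
\end{align*}
The Zhang--Yeung inequality \cite{ZY} says that $\Lambda$ is nonnegative on entropy functions, and hence on conditional entropy functions. Direct calculation shows that $\Lambda$ vanishes on additive functions and that $\Lambda(\nu_V)=1$.

The estimate in the next lemma is an instance of the lexicographic product method of Blasiak, Kleinberg, and Lubetzky \cite{BKL} for index coding. We also need the product to come from a matroid.

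\begin{la}\label{power}
For each $t\geq1$ there is a loopless matroid $V^t$ on a set $E_t$ of $8^t$ elements, with $\nu(E_t)=4^t$, that has the following property. Let a random variable and a real number $w_x$ be given for each $x\in E_t$. Let $W$ be a random variable and let $a\geq0$. Suppose that for $x\notin X$ the difference $w_x-H(x|XW)$ is always nonnegative, and is at least $a$ when $x\in\cl(X)$. Then
$$\sum_{x\in E_t}w_x-H(E_t|W)\geq a\,(45/11)^t.$$
\end{la}
\begin{proof}
We construct the duals $F_t$ of these matroids. Let $r^*$ and $\cl^*$ be the rank and closure of the dual of $V$, and let $F_0$ be a single coloop. Let $E_t$ consist of eight copies $E^1,\dots,E^8$ of $E_{t-1}$, indexed by the elements of $V$, and write $E^J=\bigcup_{i\in J}E^i$. Declare $X$ independent in $F_t$ if every $X\cap E^i$ is independent in $F_{t-1}$ and
$$|X\cap E^J|\leq4^{t-1}r^*(J)\quad\text{for all }J.$$
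These inequalities say that the vector of counts $|X\cap E^i|$ belongs to an integer polymatroid. So if $X,Y$ are independent and $|X|<|Y|$, there is an $i$ with $|X\cap E^i|<|Y\cap E^i|$ at which the count for $X$ can be raised by one. Augmenting inside $E^i$ shows that $F_t$ is a matroid.

By induction $F_{t-1}$ has rank $4^{t-1}$. Taking bases of the copies indexed by a maximal independent subset of $J$, we see that $E^J$ has rank $4^{t-1}r^*(J)$. In the same way, if $i\notin\cl^*(J)$ and $X\subseteq E^i$, then the rank of $XE^J$ is $4^{t-1}r^*(J)$ plus the rank of $X$ in $F_{t-1}$. Thus $F_t$ has rank $4^t$ and no coloops. Let $V^t$ be its dual, so that $V^1=V$.

An element $x\notin X$ lies in the closure of $X$ in a matroid exactly when it lies outside the closure of the complement of $Xx$ in the dual. Consequently, for $t\geq2$, $i\in\cl_V(J)\setminus J$, $X\subseteq E^i$, and $x\in E^i\setminus X$,
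\begin{equation}\label{lex}
x\in\cl_{V^{t-1}}(X)\quad\text{implies}\quad x\in\cl_{V^t}(XE^J).
\end{equation}

Now put $g(X)=\sum_{x\in X}w_x-H(X|W)$. Suppose first that $t=1$. The hypothesis says that $g-a\nu_V$ is increasing, so its values lie between $0$ and $g(E_1)-4a$. The negative coefficients of $\Lambda$ sum to $-11$, and $\Lambda(g)\leq0$. Hence
$$-11\bigl(g(E_1)-4a\bigr)\leq\Lambda(g-a\nu_V)\leq-a,$$
which gives $g(E_1)\geq45a/11$.

For $t\geq2$, let $i\in\cl_V(J)\setminus J$. By \eqref{lex} the induction hypothesis applies to $E^i$, with $E^JW$ in place of $W$. It gives $g(E^JE^i)-g(E^J)\geq a(45/11)^{t-1}$. Since $g$ is increasing, the case $t=1$ now applies to the eight variables $E^i$, with weights $\sum_{x\in E^i}w_x$, and completes the proof.
\end{proof}

To use lemma \ref{power} we need a copy of $V^t$ whose shares are nearly independent. We will offer exponentially many candidates, each of which can be switched on by its own set of auxiliary participants. Fix $t\geq2$ and put
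$$\ell=8^t,\qquad\lambda=4\ell,\qquad R=4^t\lambda,\qquad q=4R.$$
Let $G$ be a union of $16^t$ disjoint blocks, each an ordered set of $\lambda$ elements. Let $j$ range over the sequences of $\ell$ distinct blocks, and let $G_j$ be the union of the blocks in $j$. For each $p\leq\lambda$, the $p$th elements of these blocks form the $p$th {\it layer} of $G_j$. Put a copy of $V^t$ on each layer, and let $\nu_j$ be the nullity function of the direct sum. Thus $\nu_j(G_j)=R$.

Note that $q$ is a power of 2, and let $\Pi=\mathbb F_q\times\mathbb F_q$. Since $q\geq16^t$, we can assign to the sequences $j$ distinct polynomials of degree less than $\ell$. Let $\Pi_j\subseteq\Pi$ be the graph of the polynomial assigned to $j$. These sets have $4R$ points each, and any two share fewer than $\ell$ points.

The next proof combines nearly disjoint constraints by truncating the rank, an idea due to Balcan and Harvey \cite{BH}.

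\begin{la}\label{switch}
There is a matroid $M$ on $G\cup\Pi\cup\{d\}$ such that, for every $j$ and every $X\subseteq G$, we have $d\in\cl(X\Pi_j)$ if and only if $\nu_j(X\cap G_j)>0$.
\end{la}
\begin{proof}
For a subset $Y$ of the ground set, define
\begin{align*}
\mu_j(Y)&=\max\bigl(0,\ \nu_j(Y\cap G_j)-|(\Pi_j\cup\{d\})\setminus Y|\bigr),\\
F(Y)&=|Y|-\sum_j\mu_j(Y).
\end{align*}
Each $\mu_j$ is the positive part of an increasing supermodular function, so it is increasing and supermodular. Hence $F$ is submodular. Adding one element to $Y$ raises $\mu_j$ by at most 1.

Let $k=2|G|$, so that $4k=2R^2/\ell$, and call $Y$ {\it small} if $|Y|<4k$. We claim that for small $Y$ and every $j$,
\begin{equation}\label{sparse}
\sum_{i\neq j}\mu_i(Y)\leq\tfrac12\,|(Y\cap\Pi)\setminus\Pi_j|\qquad\text{and}\qquad F(Y)\geq\tfrac12|Y|.
\end{equation}
List the $i\neq j$ with $\mu_i(Y)>0$. For each of them, $\mu_i(Y)\leq R$ and $Y$ contains more than $3R$ points of $\Pi_i$. If $i$ is among the first $R/\ell$ in the list, then at most $R$ of these points lie in $\Pi_j$ or in an earlier set of the list, so $i$ contributes more than $2R$ new points. As $Y$ is small, the list has fewer than $R/\ell$ members, and the first inequality follows. The same count with no index excluded gives the second.

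Now define
$$r(Y)=\min\bigl(\{k\}\cup\{F(Y'):Y'\supseteq Y,\ Y'\text{ small}\}\bigr).$$
This function is increasing and integer valued. It vanishes on $\emptyset$ and is at most 1 on singletons. The submodular inequality for $Y_1,Y_2$ is immediate if either set has $r$ equal to $k$. Otherwise the two minima are attained at sets of size less than $2k$, by \eqref{sparse}. Their union is small, and the inequality follows from the submodularity of $F$. So $r$ is the rank function of a matroid $M$.

Let $O=G\cup\Pi_j\cup\{d\}$. Since $t\geq2$, we have $|O|\leq k$. If $Y\subseteq O$ and $Y'\supseteq Y$ is small, then \eqref{sparse} gives
$$F(Y')\geq|Y'\cap O|-\mu_j(Y'\cap O)\geq|Y|-\mu_j(Y),$$
with equality for $Y'=Y$. Therefore $r(Y)=|Y|-\mu_j(Y)$ for $Y\subseteq O$. Adding $d$ to $X\Pi_j$ raises $\mu_j$ exactly when $\nu_j(X\cap G_j)>0$, which proves the lemma.
\end{proof}

The following is a standard way of reducing correlation by conditioning; compare \cite{RT}.

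\begin{la}\label{pin}
Suppose each element of $G$ carries a random variable of entropy at most 1. Then there are a sequence $j=(B_1,\dots,B_\ell)$ and a union $W$ of other blocks such that
$$\sum_{i=1}^\ell H(B_i|W)-H(G_j|W)\leq R.$$
\end{la}
\begin{proof}
Put all $2^t\ell$ blocks in a uniformly random order $B_1,B_2,\dots$. Let $\psi(s)$ be the average of $H(B_{s+1}|B_1\cdots B_s)$ over the orders. Then $\psi$ is nonincreasing, with values in $[0,\lambda]$. For $W=B_1\cdots B_s$ and $j=(B_{s+1},\dots,B_{s+\ell})$, the quantity to be bounded has average
$$\sum_{i=0}^{\ell-1}\bigl(\psi(s)-\psi(s+i)\bigr)\leq\ell\bigl(\psi(s)-\psi(s+\ell-1)\bigr).$$
Over $s=0,\ell,\dots,(2^t-1)\ell$ the right sides sum to at most $\ell\lambda$. So one of them is at most $\ell\lambda/2^t=R$.
\end{proof}

\begin{thm}\label{poly}
For infinitely many $n$, some connected matroid on $n$ elements induces an access structure of information rate at most $7n^{-1/309}$.
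\end{thm}
\begin{proof}
Let $M$ be the matroid of lemma \ref{switch}, and take a normalized scheme for the dealer $d$. Choose $j$ and $W$ by lemma \ref{pin}. For $x\in G_j$, let $P_x$ be the set of elements that precede $x$ in its block, and put $w_x=H(x|P_xW)$.

Consider the $p$th layer of $G_j$. Let $W_p$ consist of $W$, $\Pi_j$, $S$, and the earlier layers. We check the hypothesis of lemma \ref{power} for this layer, with $W_p$ as the conditioning variable and $a=H(S)$. Let $X$ be a subset of the layer and $x$ another element of it. Since $W_p$ includes $P_xW$, we have $w_x\geq H(x|XW_p)$.

Suppose that $x$ lies in the closure of $X$ in $V^t$. Let $X_0$ be a basis of $X$, and put $Y=X_0P_xW\Pi_j$. The set $P_x$ has one element in each earlier layer, and $V^t$ is loopless, so $\nu_j(X_0P_x)=0$. Adding $x$ makes the nullity positive. By lemma \ref{switch}, $Y$ is unqualified and $Yx$ is qualified. So by \eqref{jump},
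$$w_x-H(x|XW_p)\geq H(x|Y)-H(x|YS)=H(S).$$

Apply lemma \ref{power} to each of the $\lambda$ layers and add the results. By the chain rule and lemma \ref{pin},
\begin{align*}
\lambda(45/11)^tH(S)&\leq\sum_{i=1}^\ell H(B_i|W)-H(G_j|W\Pi_jS)\\
&\leq R+H(\Pi_jS)\\
&\leq5R+1.
\end{align*}
Since $R=4^t\lambda$, we conclude that $\rho(M,d)\leq6(44/45)^t$.

Replace $M$ by the connected component of $d$. This does not change the rate, because the other elements may be given constant shares. The number of remaining elements is $n\leq q^2+|G|+1\leq512\cdot1024^t$. As $(45/44)^{309}>1024$, the rate is at most $6(512/n)^{1/309}\leq7n^{-1/309}$. Finally, the rates tend to zero as $t$ grows, so $n$ takes infinitely many values.
\end{proof}

\section{Conclusion}

For a connected matroid, the existence of an ideal scheme does not depend on the dealer. By theorem \ref{any}, the tuples of information rates at $k$ dealers are nevertheless dense in $[0,1]^k$. In particular, for no $\varepsilon>0$ does a rate of at least $1-\varepsilon$ at one dealer imply a positive lower bound at the others that is independent of the size of the matroid.

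By theorem \ref{poly}, the information rate of an access structure can be smaller than the best bound obtainable from Shannon's inequalities by a fixed power of the number of participants. The only non-Shannon inequality used in that proof is the one of Zhang and Yeung.

We have not determined the rates of the Vamos matroid itself, or whether its two rates are equal. We also do not know whether a single connected matroid can have one dealer of rate near one and another of polynomially small rate.

\end{document}
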